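# Resilient Finite-Time Consensus without Measurability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Results on continuous-time resilient consensus restrict the regularity of adversarial signals. Usevitch and Panagou weakened this restriction to Lebesgue measurability and asked what happens without it. We answer this question for scalar agents of bounded speed that transmit their states and run finite-dimensional differential-equation controllers, with Carathéodory solutions and $F$-local adversaries, $F\ge1$. If solutions need not be unique, a Borel controller achieves finite-time consensus against arbitrary signals on every $(2F+1)$-robust digraph. For Borel controllers of Mean-Subsequence-Reduced type, however, the robustness threshold rises to exactly $3F+1$. If solutions must be unique, no Borel controller succeeds on any digraph. If the controller need not be Borel, the existence of a successful controller with unique solutions on a $(2F+1)$-robust digraph is independent of ZFC.

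## I. Introduction

Resilient consensus asks the normal agents of a network to agree although some of their neighbors lie. In discrete time the lies may be arbitrary, and Mean-Subsequence-Reduced (MSR) algorithms, which discard extreme values, tolerate $F$ adversaries per neighborhood on $(2F+1)$-robust digraphs [2]. In continuous time the lies enter a differential equation, and some regularity has always been assumed. The analyses in [3], [4] take the adversarial signals to be continuous.

Usevitch and Panagou [1] assume only Lebesgue measurability. Their Finite-Time Resilient Consensus Protocol (FTRC-P) has speed limit $\alpha$ and removes an initial spread $V(0)$ within time $V(0)/\alpha$ along its solutions. They ask what happens if a signal is not measurable. They note that such signals exist under the axiom of choice but not in Solovay's model [5], and leave the question there. We know of no later answer.

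This paper determines how far the assumption can be removed. Each entry below is the least $r$ such that every $r$-robust digraph admits a resilient finite-time controller of the given class, in the model of Section II. "Well posed" means that solutions exist and are unique.

| Controllers | Measurable signals | Arbitrary signals |
|---|---|---|
| Borel | $2F+1$ | $2F+1$ |
| Borel, MSR type | $2F+1$ | $3F+1$ |
| Borel, well posed | $2F+1$ | no $r$ suffices |
| well posed | $2F+1$ | no $r$ under the continuum hypothesis; $2F+1$ in the random real model |

Our contributions are the following:

- We construct Borel controllers, with possibly non-unique solutions, that withstand arbitrary signals and settle by time $V(0)/\beta$ for any prescribed $\beta<\alpha$. We show that $\beta=\alpha$ is unattainable on some arbitrarily robust digraphs.
- We prove that dropping measurability costs Borel controllers of MSR type exactly $F$ units of robustness.
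- We prove that one non-measurable adversary rules out every well-posed Borel controller. Without the Borel restriction, the question is independent of ZFC, the usual axioms of set theory including choice.

The number $3F+1$ is familiar from asynchronous MSR algorithms [6], [7], although our model has no delays. Our lower bounds use the chain and gluing arguments of [8], [9]. Rosłanowski and Shelah [10] proved a different independence result motivated by differential equations, on sup-measurable functions. Our non-Borel controller uses the prediction strategy of Hardin and Taylor [11], which we embed in a well-posed differential equation.

Section II formulates the problem, Section III states the results, Section IV gives two examples, and Section V concludes. Proofs are in the Appendix.

## II. Notation and Problem Formulation

A set is *null* if it has Lebesgue outer measure zero, and "almost every" (a.e.) means outside a null set. We write $s_+=\max\{s,0\}$. A digraph $\mathcal D=(\mathcal V,\mathcal E)$ has $n\ge2$ nodes and no loops, and $\mathcal V_i$ is the set of in-neighbors of $i$. Throughout, $F\ge1$.

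**Definition 1** ([2]). A nonempty set $U\subset\mathcal V$ is *$r$-reachable* if some $i\in U$ has $|\mathcal V_i\setminus U|\ge r$. The digraph is *$r$-robust* if, of any two disjoint nonempty sets, at least one is $r$-reachable. A set $\mathcal A\subsetneq\mathcal V$ is *$F$-local* if $|\mathcal V_i\cap\mathcal A|\le F$ for all $i\notin\mathcal A$.

The complete digraph is $\lceil n/2\rceil$-robust, and adding a node with $r$ or more in-neighbors preserves $r$-robustness. For $r\ge2$, all in-degrees of an $r$-robust digraph are at least $r$ [2].

### A. Problem Formulation

Agent $i$ has a state $x_i\in\mathbb R$ and an internal state $z_i\in\mathbb R^{d_i}$, $d_i\ge0$. It receives $y_i=(y_{ij})_{j\in\mathcal V_i}$. A *controller* is a family of functions $f_i,h_i$ with $|f_i|\le\alpha$, defining

$$\dot x_i=f_i(t,x_i,z_i,y_i),\qquad \dot z_i=h_i(t,x_i,z_i,y_i),\qquad z_i(0)=0.\tag{1}$$

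It may depend on $\mathcal D$ and $F$. It is *Borel* if all $f_i,h_i$ are Borel functions, and *memoryless* if all $d_i=0$.

The adversaries form an $F$-local set $\mathcal A$, unknown to the controller, and $\mathcal N=\mathcal V\setminus\mathcal A$. For $i\in\mathcal N$ we have $y_{ij}=x_j(t)$ if $j\in\mathcal N$ and $y_{ij}=w_{ij}(t)$ if $j\in\mathcal A$. The functions $w_{ij}:[0,\infty)\to\mathbb R$ are the *signals*. In [1] agents transmit $g(x_i)$ for a known strictly increasing $g$. Since $g$ has a Borel inverse on its range, we take $g$ to be the identity.

A *solution* is a locally absolutely continuous function $(x_i,z_i)_{i\in\mathcal N}$ that satisfies (1) for a.e. $t$. Put $M=\max_{i\in\mathcal N}x_i$, $m=\min_{i\in\mathcal N}x_i$ and $V=M-m$.

**Definition 2.** A controller is *resilient* against a class of signals if, for every $F$-local $\mathcal A$ and every initial state, there is a $T<\infty$ such that for all signals in the class:

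1. every solution on $[0,\tau]$, $\tau\ge0$, extends to $[0,\infty)$ (in particular, a solution exists);
2. every solution on $[0,\infty)$ keeps all normal $x_i$ in $[m(0),M(0)]$ and has $V(t)=0$ for $t\ge T$.

It is *well posed* if, for each such $\mathcal A$, initial state and choice of signals, there is exactly one solution on every $[0,\tau]$.

As in [1], the settling time $T$ does not depend on the signals. Let $n_i^+$ and $n_i^-$ count the entries of $y_i$ strictly above and strictly below $x_i$.

**Definition 3.** A controller is of *MSR type* if $f_i>0$ implies $n_i^+\ge F+1$, and $f_i<0$ implies $n_i^-\ge F+1$.

Thus an agent moves only toward a value that survives the MSR filter. The FTRC-P is of this type.

**Problem 1.** Determine which controllers can be resilient against arbitrary signals, and on which digraphs.

### B. Justification for the Solution Concept

The convergence estimate of [1] applies to trajectories that follow the control law almost everywhere, so these are the solutions we study. Existence is proved in [1] for a differential inclusion that encloses the control law, and it does not carry over to (1); see Example 1. Passing to Filippov solutions is not a remedy in general, since signum protocols can then drift along the consensus line [12]. We therefore prove existence for each of our controllers directly.

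### C. Review of Background Results

**(R1)** If $W$ is the maximum of finitely many absolutely continuous functions, then for a.e. $t$ the derivative of $W$ equals that of every function attaining the maximum at $t$. We use this without further mention.

**(R2)** A bounded right-hand side that is measurable in time and continuous in the state has a forward-complete solution from every initial condition [13].

**(R3)** There is a *saturated* set $E\subset[0,\infty)$: neither $E$ nor its complement contains a measurable set of positive measure. A Bernstein set is an example [14].

**(R4)** There is a Cantor set $C\subset\mathbb R$ of algebraically independent numbers [15], [14]. Its rational translates are disjoint, so it is null.

**(R5)** Adding $\aleph_2$ random reals to a model of the generalized continuum hypothesis gives the *random real model*. In it, $2^{\aleph_0}=2^{\aleph_1}=\aleph_2$ and some set of size $\aleph_1$ is not null [16], [17]. Hence the following is consistent with ZFC, if ZFC is consistent:

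$$\text{there is a non-null }S\subset\mathbb R\text{ with }2^{|S|}=2^{\aleph_0}.\tag{H}$$

So is the continuum hypothesis (CH) [17].

## III. Main Results

We begin with the measurable case. It combines standard ingredients, the MSR filter and a fractional-power law [18], and serves as our baseline.

**Proposition 1.** Let $\mathcal D$ be $(2F+1)$-robust and $\epsilon>0$. There is a continuous, memoryless controller of MSR type that is well posed and resilient against measurable signals, with $T=(1+\epsilon)V(0)/\alpha+\epsilon$. On some $2F$-robust digraph, no controller is resilient even against constant signals.

*Proof.* See Appendix B.

If uniqueness is not required, measurability can be dropped with no extra robustness.

**Theorem 1.** Let $0<\beta<\alpha$. There is a Borel controller with $d_i=1$ that is resilient against arbitrary signals on every $(2F+1)$-robust digraph, with $T=V(0)/\beta$.

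*Proof.* See Appendix C.

The restriction $\beta<\alpha$ is necessary.

**Proposition 2.** For every $r$ there is an $r$-robust digraph on which no controller is resilient with $T=V(0)/\alpha$, even against Lipschitz signals.

*Proof.* See Appendix D.

Our remaining lower bounds rest on the next lemma. Given signal vectors $w^0,w^1$ and a set $E$, let $w_E$ equal $w^1$ on $E$ and $w^0$ elsewhere.

**Lemma 1.** Fix a controller, a set $\mathcal A$, and Borel signal vectors $w^0,w^1$. If the controller is Borel, or if CH holds, there is a set $E$ such that every solution on $[0,\infty)$ against $w_E$ is a solution against both $w^0$ and $w^1$. In the Borel case, any saturated set will do.

*Proof.* See Appendix E.

The controller of Theorem 1 is not of MSR type. The following one is. Call a line $x=st+q$ *marked* if $s,q\in\mathbb Q$ and $\beta<|s|<\alpha$. For irrational $t$, at most one marked line passes through $(t,x)$. Let $\sigma(t,x)$ be its slope, and put $\sigma(t,x)=0$ if there is no such line or if $t$ is rational.

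**Algorithm 1.** At time $t$, agent $i$ computes $\sigma=\sigma(t,x_i)$.

1. If $\sigma>0$ and $n_i^+\ge F+1$, or if $\sigma<0$ and $n_i^-\ge F+1$, it applies $\dot x_i=\sigma$.
2. Otherwise it applies $\dot x_i=\alpha$ if $n_i^+\ge2F+1$ and $n_i^-\le F$, applies $\dot x_i=-\alpha$ if $n_i^-\ge2F+1$ and $n_i^+\le F$, and rests in all other cases.

This controller is Borel, memoryless, of MSR type, and independent of the digraph.

**Theorem 2.** (a) Let $0<\beta<\alpha$. On every $(3F+1)$-robust digraph, Algorithm 1 is resilient against arbitrary signals, with $T=V(0)/\beta$.

(b) There is a $3F$-robust digraph with $16F$ nodes on which no Borel controller of MSR type is resilient against arbitrary signals.

*Proof.* See Appendix F.

Once uniqueness is required, no amount of robustness helps.

**Theorem 3.** On no digraph is there a Borel controller that is well posed and resilient against arbitrary signals. This holds even if there is at most one adversary and it sends the same signal to all its out-neighbors.

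**Corollary 1.** Replace the axiom of choice by the axiom of dependent choice. Then a $(2F+1)$-robust digraph admits a Borel controller that is well posed and resilient against arbitrary signals if and only if every set of reals is Lebesgue measurable.

*Proofs.* See Appendix G.

So far only the adversary has used non-measurable functions. Our last theorem lets the designer use them too.

**Theorem 4.** (a) Under CH, Theorems 2(b) and 3 hold for all controllers, Borel or not.

(b) Under (H), every $(2F+1)$-robust digraph admits, for each $\epsilon>0$, a controller with $d_i=3|\mathcal V_i|$ that is well posed and resilient against arbitrary signals, with $T=(1+\epsilon)V(0)/\alpha+\epsilon$.

Consequently, if ZFC is consistent, it does not decide whether a given $(2F+1)$-robust digraph admits a controller that is well posed and resilient against arbitrary signals.

*Proof.* See Appendix H.

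## IV. Examples

**Example 1 (the FTRC-P may have no solution).** Take a complete core of $4F+1$ agents starting at $1$. Add $2F+1$ relays starting at $0$, each hearing the whole core, and one agent $s$ starting at $0$ and hearing the relays. The digraph is $(2F+1)$-robust. Let $\mathcal A=\emptyset$.

Under the FTRC-P the core rests, and the relays are at $\alpha t$ for $t\le1/\alpha$. The lag $\ell=\alpha t-x_s\ge0$ must satisfy $\dot\ell=0$ where $\ell>0$, and $\dot\ell=\alpha$ where $\ell=0$. An absolutely continuous function has derivative zero a.e. on its zero set, so that set must be null. Then $\dot\ell=0$ a.e. and $\ell\equiv0$, a contradiction.

**Example 2 (the digraph of Theorem 2(b)).** For $a\in\{0,1\}$, take disjoint sets $K_a,P_a,R_a$ of sizes $6F,F,F$, and a subset $Q_a\subset K_a$ of size $F$. Define

$$\mathcal V_i=\begin{cases}(K_a\setminus\{i\})\cup P_a\cup Q_{1-a}\cup R_{1-a},& i\in K_a,\\ K_a,& i\in R_a,\\ K_0\cup K_1,& i\in P_a.\end{cases}$$

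This digraph is $3F$-robust. Suppose that $U_0,U_1$ are disjoint and nonempty and that neither is $3F$-reachable. If one of them meets $K_a\cup R_a\cup P_0\cup P_1$, it omits fewer than $3F$ nodes of $K_a$, so it contains a strict majority of $K_a$. After renaming, $U_a$ therefore contains a strict majority of $K_a$ for both $a$, and $U_0\subset K_0\cup R_0$. But then any node of $U_0\cap K_0$ has the $3F$ in-neighbors $P_0\cup Q_1\cup R_1$ outside $U_0$, a contradiction.

## V. Conclusion

For controllers of the form (1), measurability of the adversarial signals is not needed for consensus, but Borel controllers need it for well-posedness. Dropping it raises the threshold of Borel MSR-type controllers from $2F+1$ to $3F+1$. For well-posed controllers that need not be Borel, ZFC does not decide whether it is needed. We do not know whether Theorem 4(b) can hold with a memoryless, time-invariant controller.

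## VI. Appendix

### A. Preliminary Lemmas

We repeatedly use the following consequence of $F$-locality.

$(\ast)$ If $\mathcal D$ is $(r+F)$-robust, then of any two disjoint nonempty subsets of $\mathcal N$, one contains an agent with at least $r$ normal in-neighbors outside that subset.

Say that $L\subset\mathcal N$ *spreads* if $\mathcal N$ can be ordered so that every agent outside $L$ is preceded by at least $F+1$ of its normal in-neighbors.

**Lemma 2.** Let $\mathcal D$ be $(2F+1)$-robust. If $L\cup H=\mathcal N$, then $L$ or $H$ spreads. Moreover, for every $x\in\mathbb R^{\mathcal N}$ there is a $c$ such that both $\{i:x_i\le c\}$ and $\{i:x_i\ge c\}$ spread.

*Proof.* Grow each of $L,H$ by repeatedly adding a normal agent that has $F+1$ in-neighbors in the current set. If neither reaches $\mathcal N$, the two remainders are disjoint and nonempty, and they contradict $(\ast)$ with $r=F+1$.

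For the second claim, let $c$ be the least coordinate of $x$ for which $\{i:x_i\le c\}$ spreads. Then $\{i:x_i<c\}$ does not spread, so $\{i:x_i\ge c\}$ does. ∎

**Lemma 3.** Let $I$ be a bounded nonempty open interval and $\theta\in\mathbb R$. From every point $(t_0,x_0)$ there starts a Lipschitz path, on some $[t_0,t_1]$ with $t_1>t_0$, that consists for $t>t_0$ of countably many segments of lines $x=st+\theta+q$ with $s\in I\cap\mathbb Q$ and $q\in\mathbb Q$.

*Proof.* By vertical translation, assume $\theta=0$. Fix $s_0\in I$ and rationals $t_1>t_2>\dots\to t_0$. Choose rationals $\xi_k\to x_0$ so close to $x_0+s_0(t_k-t_0)$ that the chords joining consecutive points $(t_k,\xi_k)$ have slopes in $I$. These chords form the path. ∎

Call a trajectory of the normal agents *insensitive* if its internal states are zero and, at a.e. $t$, it satisfies the equations (1) for all values of the adversarial entries.

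**Lemma 4.** Suppose that from every time $t_0$ and every $x\in\mathbb R^{\mathcal N}$ there starts an insensitive trajectory on some $[t_0,t_1]$ with $t_1>t_0$. Then there starts one on $[t_0,\infty)$.

*Proof.* Order the insensitive trajectories on intervals $[t_0,\tau)$ by extension. The union of a chain is insensitive, since the chain has a countable cofinal subchain. Take a maximal trajectory by Zorn's lemma. It is Lipschitz, so if $\tau<\infty$ it has a limit at $\tau$ and can be extended. ∎

Given any test on an agent's current data, a *gate* for the test is an internal state $e$ with $e(0)=0$ and

$$\dot e=\begin{cases}-\operatorname{sign}(e),& e\ne0,\\ 0,& e=0\text{ and the test is passed},\\ 1,& e=0\text{ and the test is failed}.\end{cases}\tag{2}$$

Since $e\dot e\le0$, every solution has $e\equiv0$. Hence (2) has a solution exactly when the test is passed at a.e. time.

### B. Proof of Proposition 1

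Rescale the states so that $\alpha=1$, and assume $\epsilon\le1$. Fix $\eta>0$ with $4^{n+1}\eta\le\epsilon/(1+\epsilon)$, and put $\delta=\epsilon\eta^3/4$. Let $l_i\le r_i$ be the $(F+1)$-th smallest and the $(F+1)$-th largest entry of $y_i$. Use

$$\dot x_i=\phi\Big(\frac{l_i+r_i}{2}-x_i\Big),\qquad \phi(s)=\operatorname{sign}(s)\min\{1,\sqrt{|s|/\delta}\}.\tag{3}$$

This is of MSR type, and $m\le l_i\le r_i\le M$. Hence $M$ is nonincreasing and $m$ is nondecreasing.

*Well-posedness.* Solutions exist and extend by (R2). For two solutions, let $D=\max_i|x_i-\tilde x_i|$. Then $|l_i-\tilde l_i|\le D$ and $|r_i-\tilde r_i|\le D$. If $x_i-\tilde x_i=D$, monotonicity of $\phi$ gives $\dot x_i\le\dot{\tilde x}_i$, and the case $\tilde x_i-x_i=D$ is symmetric. So $D$ is nonincreasing, which gives uniqueness.

*One round.* Let $V_0=V(t_0)>0$, $\tau=V_0/(4\phi(V_0))$ and $\theta=\eta^2V_0$. We claim that

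$$V(t_0+\tau)\le V_0+4^n\theta-\phi(\theta)\tau.\tag{4}$$

By Lemma 2 and symmetry, assume that $L=\{i:x_i(t_0)\le M(t_0)-V_0/2\}$ spreads, in the order $i_1,\dots,i_N$. Put $\theta_k=4^{N-k}\theta$ and $W=\max_k(x_{i_k}+\theta_k)$, so that $M\le W\le M+4^n\theta$.

All speeds after $t_0$ are at most $\phi(V_0)$. If an agent of $L$ attains the maximum $W$ at some time in $[t_0,t_0+\tau]$, then at that time $M\le M(t_0)-V_0/4+4^n\theta$. This gives (4), because $\phi(\theta)\tau\le V_0/4$.

Otherwise, every maximizer $i_k$ has $F+1$ normal in-neighbors at or below $W-4\theta_k$. Then $l_{i_k}\le W-4\theta_k$ and $r_{i_k}\le W$, while $x_{i_k}=W-\theta_k$. So $\dot W\le-\phi(\theta)$ a.e., and (4) follows again.

*Total time.* Apply (4) in successive rounds. If $V_0\ge\delta/\eta^2$, then $\tau=V_0/4$ and $V$ drops by at least $\tau(1-4^{n+1}\eta^2)\ge\tau/(1+\epsilon)$. These rounds take total time at most $(1+\epsilon)V(0)$.

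In every round $\phi(\theta)\ge\eta\phi(V_0)$, so $V$ drops by at least $\eta V_0/8$. If $V_0<\delta/\eta^2$, then $\tau\le\sqrt{V_0\delta}/(4\eta)$. Summing a geometric series, the remaining rounds take total time at most $4\delta/\eta^3=\epsilon$.

*Necessity.* Add to a complete digraph on $4F$ nodes an agent $s$ that hears two disjoint sets $P,Q$ of size $F$. This digraph is $2F$-robust. Suppose that some controller is resilient.

If $\mathcal A=P$ sends $1$ and all other agents start at $0$, then $s$ stays at $0$. If $\mathcal A=Q\cup\{s\}$ sends $0$ and all other agents start at $1$, they stay at $1$. Combine the trajectory of $s$ from the first solution with the second solution. The result is a solution for $\mathcal A=Q$ with $V\equiv1$, a contradiction. ∎

### C. Proof of Theorem 1

Each agent announces a target through its own trajectory. Fix a Borel bijection $\kappa:\mathbb R\to C$, with $C$ as in (R4). A line

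$$x=st+\kappa(c)+q,\qquad s,q\in\mathbb Q,\quad\beta<|s|<\alpha,$$

has *tag* $(s,c)$. This is unambiguous, because distinct elements of $C$ differ by an irrational number. If exactly one tagged line passes through a point $(t,x)$, the point receives the tag of that line. Otherwise it receives the tag $(0,x)$. The tag is a Borel function of the point.

Since $C+\mathbb Q$ is null, any straight line meets the tagged lines of other slopes only at a null set of times. So a.e. point of a tagged line carries that line's tag, and a.e. point of the line $x=c$ carries the tag $(0,c)$.

Agent $i$ computes the tag $(s_i,c_i)$ of $(t,x_i)$ and the tags $(s_j,c_j)$ of the points $(t,y_{ij})$. It applies $\dot x_i=s_i$ and runs a gate for the following test.

- **(T1)** At most $F$ in-neighbors have $c_j\ne c_i$.
- **(T2)** If $s_i>0$, then $x_i<c_i$ and at least $F+1$ in-neighbors satisfy $y_{ij}\ge c_i$ or $s_j>s_i$.
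- **(T3)** If $s_i<0$, then $x_i>c_i$ and at least $F+1$ in-neighbors satisfy $y_{ij}\le c_i$ or $s_j<s_i$.

*Convergence.* In any solution, all normal agents pass the test at a.e. time. At such a time they have a common target $c$. Otherwise $(\ast)$, applied to two classes of agents with equal targets, would contradict (T1). An agent with $s_i=0$ is at $c$. Hence agents below $c$ have $s_i>\beta$, agents above $c$ have $s_i<-\beta$, and agents at $c$ have $s_i=0$.

If $c>M$, the normal agent with the largest $s_i$ would fail (T2), since only adversaries could support it. So $c\le M$, and likewise $c\ge m$. It follows that a.e. $\dot M\le0\le\dot m$, and that $\dot V\le-\beta$ a.e. where $V>0$.

*Extension.* Given $t_0$ and $x$, choose $c$ by Lemma 2. Agents at $c$ rest. List the agents below $c$ in the order in which $\{j:x_j\ge c\}$ spreads, and give them disjoint open intervals $I_1>I_2>\cdots$ inside $(\beta,\alpha)$. The $k$-th of them follows a path from Lemma 3 with $I=I_k$ and $\theta=\kappa(c)$. Treat the agents above $c$ symmetrically.

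For a short time no moving agent reaches $c$, and at a.e. time every normal agent announces $c$. So (T1) holds. Each agent below $c$ has $F+1$ normal in-neighbors that are at or above $c$ or are rising faster than it. So (T2) holds, and (T3) is symmetric. None of this depends on the adversarial entries, so the trajectory is insensitive. All gates are zero along every solution, so Lemma 4 extends every solution to $[0,\infty)$. ∎

### D. Proof of Proposition 2

Take the incidence graph of a projective plane of prime order $p$, with each edge directed both ways. It is $(p+1)$-regular, has no 4-cycles, and has second largest eigenvalue $\sqrt p$. By the eigenvalue bound on edge expansion [19], every set $U$ of at most half the nodes has at least $(p+1-\sqrt p)|U|/2$ outgoing edges. So the graph is $r$-robust for large $p$. Since there are no 4-cycles, each set $\mathcal J_i=\mathcal V_i\cup\{i\}$ is $1$-local.

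Suppose that a controller is resilient with $T=V(0)/\alpha$. For each $i$, take an attack-free solution $X^i$ in which $\mathcal J_i$ starts at $0$ and all other agents start at $1$. Deleting the components in $\mathcal J_i$ gives a solution for $\mathcal A=\mathcal J_i$ against Lipschitz signals, so the other agents stay at $1$. Agreement at time $1/\alpha$ then forces $x_j(t)=\alpha t$ on $[0,1/\alpha]$ for all $j\in\mathcal J_i$.

Now give each agent $i$ its component $(x_i,z_i)$ from $X^i$. It receives $\alpha t$ from every in-neighbor, exactly as in $X^i$. This is an attack-free solution on $[0,1/\alpha]$ in which all agents start at $0$ and leave $0$, contrary to Definition 2. ∎

### E. Proof of Lemma 1

For a locally absolutely continuous $X$, let $B^a_X$ be the set of times at which $X$ fails to satisfy (1) against $w^a$.

Suppose that the controller is Borel and $E$ is saturated. The sets $B_X^a$ are then measurable. If $X$ is a solution against $w_E$, then up to null sets $B_X^0$ lies in $E$ and $B_X^1$ lies in its complement. So both are null.

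Now assume CH. Consider the pairs $(X,Z)$ in which $B_X=B_X^0\cup B_X^1$ is not null and $Z$ is a Borel null set. There are at most $2^{\aleph_0}=\aleph_1$ such pairs. List them so that each has countably many predecessors. For each pair in turn, choose a time $t\in B_X\setminus Z$ not chosen earlier. This is possible because $B_X\setminus Z$ is uncountable. Put $t$ into $E$ exactly when $t\in B_X^1$.

Then $X$ fails to satisfy (1) against $w_E$ at this time $t\notin Z$. So if $B_X$ is not null, no Borel null set contains all the failures of $X$ against $w_E$, and $X$ is not a solution. ∎

### F. Proof of Theorem 2

**(a)** *Convergence.* An agent at $M$ has $n_i^+\le F$, so $\dot M\le0$ a.e. Likewise $\dot m\ge0$. When $V>0$, apply $(\ast)$ with $r=2F+1$ to the agents at $M$ and the agents at $m$. Either some agent at $M$ has $n_i^-\ge2F+1$, or some agent at $m$ has $n_i^+\ge2F+1$. In either step of Algorithm 1, that agent moves inward at speed greater than $\beta$. Hence $\dot V\le-\beta$ a.e. where $V>0$.

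*Extension.* Given $t_0$ and $x$, label normal agents one at a time by the following rules, until neither rule applies.

- An unlabeled agent $i$ may be labeled *up* if it has $F+1$ normal in-neighbors $j$, each of which has $x_j>x_i$, or has $x_j=x_i$ and is already labeled up.
- The rule for *down* is symmetric.

Choose disjoint open intervals $I_1>I_2>\cdots$ inside $(\beta,\alpha)$. The $k$-th labeled agent follows a path from Lemma 3 with $\theta=0$, using $I=I_k$ if it is up and $I=-I_k$ if it is down. Unlabeled agents rest.

For small $t-t_0>0$, the strict inequalities between states persist. An up agent then has $F+1$ normal in-neighbors strictly above it, since those that started level with it were labeled earlier and rise faster. So step 1 returns its actual velocity at a.e. time, whatever the adversaries send. Down agents are symmetric.

Because the labeling has stopped, an unlabeled agent has at most $F$ normal in-neighbors strictly above it and at most $F$ strictly below it. So $n_i^\pm\le2F$ whatever the adversaries send. Also $\sigma(t,x_i)=0$ except at countably many times. The algorithm therefore returns $0$ a.e. The trajectory is insensitive, and Lemma 4 applies.

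**(b)** Suppose that a Borel controller of MSR type is resilient on the digraph of Example 2. Fix $\tau>0$.

*First attack.* Let $\mathcal A=R_0\cup R_1$, which is $F$-local. Start $K_a$ at $a$, $P_0$ at $-1-\alpha\tau$, and $P_1$ at $2+\alpha\tau$. On $[0,\tau]$, the agents of $P_0$ stay at or below $-1$, and those of $P_1$ stay at or above $2$. Let $w^a$ be the signal vector with all entries constantly equal to $a$. By resilience and Lemma 1, some $X$ is a solution against both $w^0$ and $w^1$.

We claim that in $X$ each $K_a$ stays at $a$ on $[0,\tau]$. Let $[0,\tau']\subset[0,\tau]$ be the largest initial interval on which, for both $a$, the agents of $K_a$ are within $1/3$ of $a$. On this interval, first regard $X$ as a solution against $w^0$.

- If the maximum over $K_0$ is positive, an agent attaining it receives larger values only from $Q_1$.
- If the minimum over $K_0$ is negative, an agent attaining it receives smaller values only from $P_0$.

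Both sets have size $F$, so by Definition 3 the agents of $K_0$ stay at $0$. Regarding $X$ as a solution against $w^1$ shows in the same way that $K_1$ stays at $1$. By continuity $\tau'=\tau$, which proves the claim.

*Second attack.* Let $\mathcal A=P_0\cup P_1$, which is also $F$-local, and let these agents transmit their trajectories from $X$. Start $K_a\cup R_a$ at $a$. Give the agents of $K_0\cup K_1$ their components from $X$. Give the agents of $R_a$ their components from an attack-free solution in which everyone starts at $a$, and hence stays at $a$.

On $[0,\tau]$ the agents of $R_a$ receive only the value $a$, so they satisfy (1). The agents of $K_a$ receive $1-a$ from $R_{1-a}$, and they satisfy (1) because $X$ is a solution against $w^{1-a}$. We have built a solution with $V(\tau)=1$. Neither $\mathcal A$ nor the initial state of the second attack depends on $\tau$, so no finite $T$ exists. ∎

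### G. Proofs of Theorem 3 and Corollary 1

Suppose that such a controller exists. For $k=0,\dots,n$, let $X^k$ be the attack-free solution in which agents $1,\dots,k$ start at $1$ and the others start at $0$. Fix a time by which all these solutions have settled, and let $c_k$ be the common value in $X^k$ at that time. Then $c_0=0$ and $c_n=1$.

For $k\ge1$, take $\mathcal A=\{k\}$. Let $w^0$ and $w^1$ broadcast the trajectory $x_k$ from $X^{k-1}$ and from $X^k$, respectively. Deleting component $k$ from $X^{k-1}$ and $X^k$ gives solutions against $w^0$ and $w^1$ with the same initial state. By Lemma 1, a solution against $w_E$ is a solution against both. By uniqueness, all three coincide. Hence $c_{k-1}=c_k$ for every $k$, a contradiction. ∎

For the corollary, note that the proofs of Proposition 1 and of Theorem 3 need only dependent choice, apart from the existence of a saturated set. If all sets are measurable, then so are all signals, and Proposition 1 applies.

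Otherwise, let $E_0\subset[0,1]$ be non-measurable. Remove a Borel kernel of $E_0$ from a Borel hull of $E_0$. The remainder $B$ has positive measure, and neither $B\cap E_0$ nor $B\setminus E_0$ contains a measurable set of positive measure. By the isomorphism theorem for measures [14, Thm. 17.41], some Borel bijection $[0,1)\to B$ preserves null sets in both directions. Pulling back $E_0$ and repeating it with period $1$ gives a saturated set. ∎

### H. Proof of Theorem 4

The proofs of Theorems 2(b) and 3 use the Borel property only through Lemma 1. This gives (a).

For (b), we build a filter that makes every signal measurable and leaves continuous signals unchanged. We first need a planar state that can store infinitely many bits at each rational time. Let $q_1,q_2,\dots$ list the nonnegative rationals, each infinitely often.

**Lemma 5.** There are vectors $\nu_k\in\mathbb R^2$ with $\sum_k\|\nu_k\|\le1$ such that the curves

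$$z_b(t)=\sum_{k}b_k\,(t-q_k)_+\,\nu_k,\qquad b\in\{0,1\}^{\mathbb N},$$

have the following properties.

1. $z_b(t)=z_{b'}(t)$ if and only if $b_k=b'_k$ for all $k$ with $q_k<t$.
2. If $\tau>0$ and a continuous $z:[0,\tau]\to\mathbb R^2$ lies in $\{z_b(t):b\in\{0,1\}^{\mathbb N}\}$ for a.e. $t$, then $z=z_b$ on $[0,\tau]$ for a single $b$.

*Proof.* We choose the $\nu_k$ inductively, keeping all their coordinates algebraically independent over $\mathbb Q$. Such a choice is possible within any ball.

For $d\in\{0,\pm1\}^N$, put $G_N(d,t)=\sum_{k\le N}d_k(t-q_k)_+\nu_k$. This is nonzero whenever $J=\{k\le N:d_k\ne0,\ q_k<t\}$ is nonempty. Indeed, $G_N=tA-B$, where $A=\sum_Jd_k\nu_k\ne0$ and $B=\sum_Jd_kq_k\nu_k$. If $G_N=0$, then

$$0=\det(A,B)=\sum_{k<l\text{ in }J}d_kd_l(q_l-q_k)\det(\nu_k,\nu_l).$$

By algebraic independence, all $q_k$ with $k\in J$ equal a single $q<t$. Then $G_N=(t-q)A\ne0$, a contradiction.

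Let $\rho_N$ be the minimum of $\|G_N(d,t)\|$ over the pairs with $t\le N$ for which some $k\le N$ has $d_k\ne0$ and $t\ge q_k+1/N$. Put $\rho_N=1$ if there is no such pair. By compactness, $\rho_N>0$. Choose each $\nu_k$ so that $\|\nu_k\|\le2^{-k}$ and $\|\nu_k\|\le2^{-k}\rho_N/N$ for all $N<k$.

Suppose that $b_k\ne b_k'$ and $q_k<t$. For large $N$, the first $N$ terms of $z_b(t)-z_{b'}(t)$ sum to a vector of norm at least $\rho_N$. The remaining terms contribute at most $2^{-N}\rho_N$. This proves property 1, whose other direction is immediate.

For property 2, fix $k$ and define, for $a\in\{0,1\}$,

$$J_a=\{t\in[0,\tau]:z(t)=z_b(t)\text{ for some }b\text{ with }b_k=a\}.$$

These sets are closed, because $\{0,1\}^{\mathbb N}$ is compact and $z_b(t)$ is jointly continuous in $(b,t)$. Their union has full measure, so it is all of $[0,\tau]$. By property 1 they are disjoint on $(q_k,\tau]$, so one of them contains that interval. Let $b_k$ be its index. The resulting $b$ satisfies $z=z_b$. ∎

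**Lemma 6.** Assume (H). There is a system $\dot\zeta=h(t,\zeta,w(t))$, $\zeta(0)=0\in\mathbb R^3$, with an output $\hat w(t)=o(t,\zeta(t))$, such that for every function $w$ and every $\tau>0$:

1. there is exactly one solution on $[0,\tau]$;
2. its output is a Borel function;
3. if $w$ is continuous on $[0,\tau]$, then $\hat w=w$ on $(0,\tau]$.

*Proof.* Replace $S$ by $(S+\mathbb Q)\cap[0,\infty)$. Then $S$ meets every open subinterval of $(0,\infty)$ in a non-null set, and $|\mathbb R^S|=2^{|S|}=2^{\aleph_0}$. Write $v\sim_tv'$ if $v=v'$ a.e. on $S\cap[0,t]$.

*Prediction.* Well-order $\mathbb R^S$. Following [11], let $\gamma_t(v)$ be the least element of $\mathbb R^S$ that is $\sim_t$-equivalent to $v$. Then

$$\gamma_t(v)(t)=v(t)\quad\text{for a.e. }t\in S.\tag{5}$$

To see this, note that $t\mapsto\gamma_t(v)$ is nondecreasing in the well-order. Its level sets are thus a well-ordered family of disjoint intervals, possibly degenerate, so there are countably many. On a level set $I$ with value $v'$, we have $v'=v$ a.e. on $S\cap I$. This gives (5).

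*The system.* For each rational $q\ge0$, fix a bijection between $\mathbb R^S$ and the assignments of the bits $b_k$ with $q_k=q$. A sequence $b$ is then the same as a family $(v_q)$ in $\mathbb R^S$. By Lemma 5, the pair $(t,z_b(t))$ determines $(v_q)_{q<t}$.

Let $\zeta=(z,e)$. Put $\dot z=\sum_{q_k<t}b_k\nu_k$ if $z=z_b(t)$ for some $b$, and $\dot z=0$ otherwise. This is well defined, and every $z_b$ solves it. Let $e$ be a gate for the following test.

- **(G1)** $z=z_b(t)$ for some $b$, and there is a *witness* $v\in\mathbb R^S$ with $v_q=\gamma_q(v)$ for all rational $q\in[0,t)$.
- **(G2)** If $t\in S$, then $w(t)=\gamma_t(v)(t)$.

Any two witnesses are $\sim_q$-equivalent for all rational $q<t$, and hence $\sim_t$-equivalent. So the test depends only on $(t,z,w(t))$.

*Existence.* Take $v_q=\gamma_q(w|_S)$ for all $q$. Then (G1) always holds, with witness $w|_S$, and (G2) holds a.e. by (5).

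*Uniqueness.* Any solution on $[0,\tau]$ has $e\equiv0$ and passes the test a.e. By Lemma 5, it has $z=z_b$ for a single $b$. Let $v$ be a witness at a time $t'\le\tau$. It is then a witness at all earlier times. By (G2) and (5),

$$w(t)=\gamma_t(v)(t)=v(t)\quad\text{for a.e. }t\in S\cap[0,t'].$$

Hence $v_q=\gamma_q(w|_S)$ for all $q<t'$. Since $t'$ can be taken arbitrarily close to $\tau$, this determines the solution on $[0,\tau]$.

*Output.* If $t>0$, (G1) holds, and some continuous $\omega:[0,t]\to\mathbb R$ satisfies $\omega\sim_tv$, output $\omega(t)$. Otherwise output $0$. Such an $\omega$ is unique, because $S$ is non-null in every open interval.

Along the solution, $v\sim_tw$. So the times at which $\omega$ exists form an initial interval, possibly empty, and the functions $\omega$ extend one another. The output is continuous on that interval and zero afterwards, so it is Borel. If $w$ is continuous on $[0,\tau]$, then $\omega=w$ for all $t\le\tau$. ∎

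To prove Theorem 4(b), let each agent pass every incoming value through its own copy of this filter and apply (3) to the outputs.

Consider any solution on $[0,\tau]$. A filter on a link from a normal agent $j$ has a continuous input, so it outputs $x_j$. A filter on a link from an adversary has a trajectory determined by $w_{ij}$ alone, and it outputs a Borel function $\hat w_{ij}$. The states therefore form the unique solution of (3) against the signals $\hat w$, and they in turn determine the remaining filter trajectories.

Conversely, that solution of (3), together with the filter trajectories, solves the closed loop on $[0,\infty)$. Proposition 1 now gives well-posedness, resilience and the stated $T$. The independence statement follows from (a), (b) and (R5). ∎

### I. Discussion of the Model

The controllers of Theorems 1 and 4(b) rely on exact real arithmetic and on gates. They mark the limits of the lower bounds and are not proposed for implementation. The lower bounds concern controllers of the form (1) with Carathéodory solutions. They do not cover convexified solution concepts, or sampled-data controllers, which read each signal at only countably many times.

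## References

[1] J. Usevitch and D. Panagou, "Resilient finite-time consensus: A discontinuous systems perspective," arXiv:2002.00040, 2020.

[2] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 4, 2013.

[3] H. J. LeBlanc, H. Zhang, S. Sundaram, and X. Koutsoukos, "Consensus of multi-agent networks in the presence of adversaries using only local information," arXiv:1205.3676, 2012.

[4] H. J. LeBlanc, H. Zhang, S. Sundaram, and X. Koutsoukos, "Resilient continuous-time consensus in fractional robust networks," arXiv:1303.2709, 2013.

[5] R. M. Solovay, "A model of set-theory in which every set of reals is Lebesgue measurable," *Ann. of Math.*, vol. 92, 1970.

[6] H. J. LeBlanc and X. Koutsoukos, "Resilient asymptotic consensus in asynchronous robust networks," *Proc. Allerton Conf.*, 2012.

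[7] N. Vaidya, L. Tseng, and G. Liang, "Iterative approximate Byzantine consensus in arbitrary directed graphs, Part II: Synchronous and asynchronous systems," arXiv:1202.6094, 2012.

[8] M. J. Fischer, N. A. Lynch, and M. S. Paterson, "Impossibility of distributed consensus with one faulty process," *J. ACM*, vol. 32, 1985.

[9] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distrib. Comput.*, vol. 1, 1986.

[10] A. Rosłanowski and S. Shelah, "Measured creatures," arXiv:math/0010070, 2000.

[11] C. S. Hardin and A. D. Taylor, "A peculiar connection between the axiom of choice and predicting the future," *Amer. Math. Monthly*, vol. 115, 2008.

[12] J. Wei, A. R. F. Everts, M. K. Camlibel, and A. J. van der Schaft, "Consensus problems with arbitrary sign-preserving nonlinearities," arXiv:1508.02080, 2015.

[13] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

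[14] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.

[15] J. von Neumann, "Ein System algebraisch unabhängiger Zahlen," *Math. Ann.*, vol. 99, 1928.

[16] A. Blass, "Combinatorial cardinal characteristics of the continuum," in *Handbook of Set Theory*. Springer, 2010.

[17] T. Jech, *Set Theory*, 3rd ed. Springer, 2003.

[18] L. Wang and F. Xiao, "Finite-time consensus problems for networks of dynamic agents," arXiv:math/0701724, 2007.

[19] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, vol. 43, 2006.
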